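# A Short Proof of the Greedy Guarantee for Decision-Theoretic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can prepare only $k$ responses for $m$ entities must decide which entities will share a response. Bard, Nicholas, Szepesvári, and Bowling (2015) proved that, for nonnegative utilities, greedily merging clusters earns at least a $\max(1/k,k/m)\ge 1/\sqrt m$ fraction of the optimum. We give a simpler proof of this theorem. It replaces their multiplicative recurrence with one observation: no greedy merge loses more than a final cluster is worth. A separate pairing argument then improves $k/m$ to $2k/(m+k)$, which asymptotically matches their hard instances with $m=k^2$.

## 1 Introduction

When entities are clustered so that an agent can respond to each cluster, the natural measure of a clustering is the utility those responses earn. Kleinberg and colleagues (1998) formalized such tasks as *segmentation problems*. For settings with too many responses to enumerate, Bard and colleagues (2015) proposed an agglomerative algorithm in the style of Ward (1963). It starts from singletons and repeatedly performs the merge that loses the least utility.

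Their analysis, the only earlier one we know of, uses three lemmas. The first finds the least valuable of the current $j$ clusters and deduces that the next merge retains a $1-1/j$ fraction of the current utility. The second compounds these fractions to obtain $k/m$. The third obtains $1/k$ for an arbitrary partition.

It is easier to look only at the output. Suppose the algorithm reduces 100 entities to 10 clusters of total utility 50. Some final cluster is worth at most 5. At every step a piece of that cluster was available, and it could have been merged with any other cluster at a loss of at most 5. The 90 merges therefore lost at most 450, so no clustering is worth more than 500.

In this paper, we prove the full theorem in this way. We keep two elementary ideas from Bard *et al.*: a merge loses at most the utility of either part, and using a common response gives the $1/k$ bound. What is new is that a single output cluster bounds every merge. Comparing an earlier greedy choice with a final average is familiar from Graham's (1966) analysis of list scheduling. Kartowsky and Tal (2017) also add up the losses of greedy merges, in channel quantization, with bounds that vary from step to step.

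## 2 Background

We first recall the problem and then the algorithm.

### 2.1 Segmentation Problems

Let $E$ be a set of $m$ **entities**, $R$ a possibly infinite set of **responses**, and $u:E\times R\to[0,\infty)$ a **utility function**. For $C\subseteq E$ and a partition $P$ of $E$ into nonempty clusters, write

$$u(C)=\max_{r\in R}\sum_{e\in C}u(e,r),\qquad u(P)=\sum_{C\in P}u(C).$$

As in the original setting, the maxima are assumed to exist. Let $u_k^*$ be the largest utility of a partition into $k$ clusters.

Since the summands are nonnegative,

$$u(A)\le u(B)\quad\text{whenever }A\subseteq B. \tag{1}$$

A partition $Q$ **refines** $P$ if each cluster of $Q$ lies inside a cluster of $P$. Each cluster of $Q$ can then reuse the best response of the cluster containing it, so

$$u(P)\le u(Q)\quad\text{whenever }Q\text{ refines }P. \tag{2}$$

### 2.2 The Greedy Heuristic

Merging two clusters $A$ and $B$ lowers the utility of a partition by the **loss**

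$$\ell(A,B)=u(A)+u(B)-u(A\cup B).$$

The greedy algorithm begins with the partition $G_m$ into singletons. For $j=m,\dots,k+1$, it forms $G_{j-1}$ from $G_j$ by merging a pair of minimum loss, with ties broken arbitrarily. It returns $G_k$.

## 3 Theoretical Results

Theorem 1 is the guarantee of Bard and colleagues, which we derive from one lemma. Theorem 2 is a further application of that lemma and plays no part in the proof of Theorem 1.

**Theorem 1** (Bard et al. 2015). *For every nonnegative utility function and every $1\le k\le m$,*

$$u(G_k)\ \ge\ \max\left(\frac1k,\frac km\right)u_k^*\ \ge\ \frac{1}{\sqrt m}\,u_k^*.$$

The second inequality holds because $1/k$ and $k/m$ have product $1/m$. For the first, we bound all the losses at once.

**Lemma 1.** *Each of the $m-k$ greedy merges loses at most $u(G_k)/k$.*

*Proof.* Fix $C\in G_k$ with $u(C)\le u(G_k)/k$. Just before any merge, the current partition refines $G_k$, so it has a cluster $A\subseteq C$. Let $B$ be any other current cluster. By (1), we have $u(B)\le u(A\cup B)$ and $u(A)\le u(C)$, so

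$$\ell(A,B)\le u(A)\le u(C).$$

The greedy merge loses no more than this one. □

*Proof of Theorem 1.* The singletons refine every partition, so (2) and Lemma 1 give

$$u_k^*\le u(G_m)\le u(G_k)+(m-k)\frac{u(G_k)}{k}=\frac mk\,u(G_k).$$

Each of the $k$ optimal clusters lies in $E$, and $G_k$ refines $\{E\}$, so (1) and (2) give

$$u_k^*\le k\,u(E)\le k\,u(G_k).\qquad\square$$

This completes the proof of the main theorem.

**Remark.** Inexact merges show how this argument differs from the recurrence. Suppose each merge may lose up to twice the minimum. The bound in Lemma 1 doubles, and $k/m$ becomes $k/(2m-k)$. Doubling each loss in the recurrence gives only $\prod_{j=k+1}^{m}(1-2/j)=k(k-1)/(m(m-1))$.

Our proof charged for all $m-k$ merges. The next result shows that it suffices to charge for the last half. Its pairing step adapts the standard analysis of greedy matching (see Korte and Hausmann 1978).

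**Theorem 2.** *For every nonnegative utility function and every $1\le k\le m$,*

$$u(G_k)\ge \frac{2k}{m+k}\,u_k^*.$$

*Proof.* Let $P^*$ be an optimal partition into $k$ clusters and let $t=\lceil (m-k)/2\rceil$. For $i=t,t-1,\dots,1$, in that order, we choose disjoint pairs $\{a_i,b_i\}$ whose members share a cluster of $P^*$ and are still singletons just before the $i$th merge.

To see that pair $i$ exists, note that the first $i-1$ merges use up at most $2(i-1)$ singletons, and the pairs already chosen contain $2(t-i)$ entities. At least $m-2t+2\ge k+1$ singletons remain available, and two of them share a cluster of $P^*$.

Let $Q$ be the partition consisting of these pairs and all other entities as singletons. It refines $P^*$, and the $i$th greedy merge loses at most $\ell(\{a_i\},\{b_i\})$. Hence

$$u_k^*\le u(Q)=u(G_m)-\sum_{i=1}^t\ell(\{a_i\},\{b_i\})\le u(G_{m-t}).$$

At most $(m-k)/2$ merges lead from $G_{m-t}$ to $G_k$. By Lemma 1,

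$$u(G_{m-t})\le u(G_k)+\frac{m-k}{2}\cdot\frac{u(G_k)}{k}=\frac{m+k}{2k}\,u(G_k).\qquad\square$$

To assess tightness, we recall the construction in Theorem 2 of Bard *et al.* Arrange $m=k^2$ entities in a $k\times k$ grid and fix $\varepsilon>0$. Each column has a response worth 1 to its members. Each entity has a response worth $2+\varepsilon$ to itself and $\varepsilon$ to the other members of its row. All remaining utilities are zero.

A cluster $A$ within one row has utility $2+\varepsilon|A|$. Merging two such clusters $A$ and $B$ loses $2$ if they share a row, and $2+\varepsilon\min(|A|,|B|)$ otherwise. The algorithm therefore returns the rows, with total utility $2k+\varepsilon k^2$, while the columns earn at least $k^2$. Letting $\varepsilon\to0$ and applying our Theorem 2, the worst-case ratio for $m=k^2$ lies between $2/(k+1)$ and $2/k$.

## 4 Conclusion

The least valuable output cluster bounds the loss of every greedy merge. This turns the $k/m$ guarantee of Bard and colleagues into a sum of $m-k$ equal terms, and their $1/k$ guarantee takes one further line. The same observation, together with a pairing argument, asymptotically closes their factor-of-two gap at $m=k^2$. We have not determined the exact worst-case ratio for general $m$ and $k$.

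## References

Bard, N.; Nicholas, D.; Szepesvári, C.; and Bowling, M. 2015. Decision-theoretic clustering of strategies. AAAI workshop paper, whose numbering we follow. A version also appears in *Proceedings of the Fourteenth International Conference on Autonomous Agents and Multiagent Systems*, AAMAS '15.

Graham, R. L. 1966. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45(9):1563–1581.

Kartowsky, A., and Tal, I. 2017. Greedy-merge degrading has optimal power-law. arXiv:1701.02119.

Kleinberg, J. M.; Papadimitriou, C. H.; and Raghavan, P. 1998. A microeconomic view of data mining. *Data Mining and Knowledge Discovery* 2(4):311–324.

Korte, B., and Hausmann, D. 1978. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics* 2:65–74.

Ward, J. H. 1963. Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association* 58(301):236–244.
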